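\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\nrpi}{\textsc{NRPI}\xspace}
\newcommand{\retry}{\textsc{Retry}\xspace}
\newcommand{\quorum}{\textsc{Quorum}\xspace}

\title{Multiplicative Guarantees for No-Regret Policy Iteration\\from Successful Trajectories Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-regret policy iteration competes with an arbitrary policy class, provided that it is restarted from almost exactly the state distribution of a good policy in that class. In practice, restarts often come from recordings of successes, which may owe so much to luck that no policy can reproduce their distribution. We show that such recordings suffice. Given successful state trajectories from a distribution $P$, with no actions, and a simulator that can be restarted along them, we learn a policy whose success probability is at least $(1-\xi)\,p(\pi)\exp(-\KL(P\|P^\pi_{\suc}))$ for every $\pi$ in a finite class $\Pi$. Here $p(\pi)$ is the success probability of $\pi$ and $P^\pi_{\suc}$ is the law of its successful runs. We assume nothing about the dynamics, value functions or completeness of $\Pi$. The method needs $\tilde O(|A|\log|\Pi|/\xi^2)$ trajectories whatever the horizon, tolerates a horizon-independent fraction of arbitrary ones, and uses a number of rollouts polynomial in the horizon and the inverse of the target probability. Without corruption, the same performance follows from a reduction to online cost-sensitive classification. The exponential factor is tight, and every method that uses one rollout per reset can fall exponentially short.
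\end{abstract}

\section{Introduction}

A standard way to avoid hard exploration in reinforcement learning is to restart the learner from states where good behavior has been observed. Ross and Bagnell \cite{RB14}, building on \cite{PSDP}, gave this idea a very general justification. Their No-Regret Policy Iteration (\nrpi) restarts from distributions $\nu_1,\dots,\nu_T$ and, for any class $\Pi$ and any $\pi'\in\Pi$, achieves total cost
\begin{equation}\label{eq:nrpi}
J(\overline\pi)\le J(\pi')+T\epsilon_{\mathrm{regret}}+T\,Q_{\max}\,D(\nu,\pi').
\end{equation}
Here $D$ is the average $L_1$ distance between $\nu_t$ and the state distribution of $\pi'$ at time $t$, and $Q_{\max}$ bounds the cost-to-go. The method needs no action labels, model or value function class. As its authors point out, however, the last term makes the bound vacuous unless $D$ is of order $1/T$. They leave open how to obtain a multiplicative guarantee.

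The multiplicative bounds they had in mind \cite{CPI,PSDP} assume that $\nu$ \emph{covers} the comparator, and also need $\Pi$ to be nearly closed under policy improvement. Without such completeness there are now exponential lower bounds \cite{KLS25}, even when $\Pi$ contains an optimal policy \cite{Li26}. Related positive results assume that the demonstrator belongs to the class \cite{Swamy23}, or impose a completeness condition on policies \cite{ED25} or on value functions \cite{FAIL}.

This leaves out a common source of restarts. Consider a robot learning to cross an icy bridge from recordings of successful crossings. If the best available policy gets across one time in ten, the recordings over-represent lucky slips, and $D$ can be of constant order. The same concern arises when trajectories come from a search procedure that rewinds a simulator until it wins \cite{GoExplore}, or from a single demonstration \cite{SC18}. Such data do not cover the comparator. If anything, the comparator covers them.

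We show that this reverse form of coverage is enough, with no completeness assumption. If the recordings have law $P$, we learn a policy with success probability at least
\[
(1-\xi)\,\max_{\pi\in\Pi}\;p(\pi)\,e^{-\KL(P\,\|\,P^\pi_{\suc})}.
\]
When the recordings are the successes of some policy in $\Pi$, the learner thus matches that policy, and selection bias costs nothing. For general costs the same analysis bounds the effect of mismatch by $Q_{\max}\sqrt{2\,\KL(P\|P^{\pi'})}$, with no factor of $T$.

We give two algorithms. \retry changes only the training label of \nrpi, and remains a reduction to any no-regret cost-sensitive learner. \quorum, which gives our main result (Theorem~\ref{thm:main}), makes both the number of recordings and the tolerated fraction of corrupted recordings independent of the horizon. Both roll out several times from the same state, and we prove that this is necessary.

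\section{Policy Iteration from Successful Trajectories}

\subsection{Preliminaries}

We consider a Markov Decision Process with horizon $T$, a finite action set $A$, countably many states and a fixed start state $s_1$. A random start can be modeled by an extra step. Time is part of the state. A policy maps states, or features of them, to distributions $\pi(\cdot|s)$ over actions. A \emph{trajectory} $\tau=(s_1,\dots,s_{T+1})$ contains no actions, and $P^\pi$ denotes its law under $\pi$.

The task is described by a payoff $F=F(s_{T+1})\in[b,1]$, where $b>0$.\footnote{A payoff that depends on the whole trajectory is handled by recording the history, or the accumulated cost, in the state. Policies need not look at this record.} We write $R(\pi)=\E_{P^\pi}F$. We write $V^\pi(s)$ for the expected payoff of running $\pi$ from $s$, and $Q^\pi(s,a)$ for that of taking $a$ first. We abbreviate $Q^\pi(s,\pi')=\sum_a\pi'(a|s)Q^\pi(s,a)$.

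The learner receives independent trajectories from an arbitrary law $P$, which need not be Markov or consistent with the dynamics. It may restart a simulator, repeatedly, at any state of a trajectory it has received, run to the end and observe $F$. We call each such run a \emph{rollout}. This kind of access is studied in \cite{MFR24,KLS25}.

Our benchmark is the variational bound familiar from control as inference \cite{DH97,Levine18,MnM}:
\[
B(P,\pi)=\E_P\log F-\KL(P\|P^\pi).
\]
It satisfies $B(P,\pi)\le\log R(\pi)$, with equality when $P\propto F\cdot P^\pi$. The learner has no direct way to maximize it, since it sees neither actions nor transition probabilities. We say that policies $\hat\pi_1,\dots,\hat\pi_N$ \emph{attain $B(P,\pi')$ up to $\Delta$} if
\[
\E\,\frac1N\sum_{i=1}^N\log R(\hat\pi_i)\ \ge\ B(P,\pi')-\Delta .
\]
Let $\overline\pi$ be the policy that draws one $\hat\pi_i$ uniformly and follows it for the whole episode. Two choices of payoff give the guarantees described in the introduction.

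\begin{lemma}\label{lem:cons}
Suppose that $\hat\pi_{1:N}$ attain $B(P,\pi')$ up to $\Delta$.
\begin{enumerate}
\item[(a)] Let $F=1$ on success and $F=b$ on failure. Let $p(\pi)$ be the success probability of $\pi$, and $P^\pi_{\suc}$ the law $P^\pi$ conditioned on success. If $P$ is supported on successes and $p(\pi')>0$, then
\[
\E\,p(\overline\pi)\ \ge\ p(\pi')\,e^{-\KL(P\|P^{\pi'}_{\suc})-\Delta}-b .
\]
\item[(b)] Let $F=\exp(-\beta C/Q_{\max})$, where $\beta>0$ and $C\in[0,Q_{\max}]$ is the total cost. Write $J(\pi)=\E_{P^\pi}C$ and $J(P)=\E_PC$. Then
\[
\E\,J(\overline\pi)\ \le\ J(P)+Q_{\max}\Big(\frac{\KL(P\|P^{\pi'})+\Delta}{\beta}+\frac\beta8\Big).
\]
\end{enumerate}
\end{lemma}

\subsection{Algorithm: \retry}

\nrpi labels an exploratory action with the outcome of one rollout. With lucky restart states this is misleading. At each step the learner may accept a gamble that looks harmless on the recorded states, and the resulting losses accumulate backward through time.

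\retry multiplies the label by the number of attempts that the current policy needs to succeed from the same state. States where that policy is already likely to succeed then count for less. Algorithm~\ref{alg:retry} gives the procedure for a general payoff.

\begin{algorithm}[ht]
\caption{\retry}\label{alg:retry}
\begin{algorithmic}
\FOR{$i=1$ \textbf{to} $N$}
\STATE Get a policy $\hat\pi_i$ from an online cost-sensitive learner.
\STATE Draw $\tau\sim P$ and $t$ uniformly from $\{1,\dots,T\}$. Let $s=s_t$.
\STATE From $s$, take a uniform action $a$ and then follow $\hat\pi_i$. Let $F_0$ be the payoff.
\STATE Roll out $\hat\pi_i$ from $s$ repeatedly, stopping after each rollout with probability equal to its payoff. Let $X$ be the number of these rollouts.
\STATE Give the learner the example $(s,a)$ with cost $Y=X(1-F_0)$.
\ENDFOR
\STATE \textbf{Return} $\overline\pi$.
\end{algorithmic}
\end{algorithm}

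\subsection{Analysis}

The count $X$ is geometric with mean $1/V^{\hat\pi_i}(s)\le1/b$. The expected loss presented to the online learner is therefore
\[
L_i(\pi)=\E_{t,\;\tau\sim P}\left[\frac{1-Q^{\hat\pi_i}(s_t,\pi)}{V^{\hat\pi_i}(s_t)}\right].
\]
Let $\epsilon_{\mathrm{regret}}=\E\,\frac1N\sum_i[L_i(\hat\pi_i)-L_i(\pi')]$ be its average regret against $\pi'$.

\begin{theorem}\label{thm:retry}
For every $P$ and every $\pi'\in\Pi$, \retry attains $B(P,\pi')$ up to $T\epsilon_{\mathrm{regret}}$. If $\Pi$ is finite and the learner plays the exponentially weighted average of its members, then
\[
\epsilon_{\mathrm{regret}}\le\frac2b\sqrt{\frac{|A|\log|\Pi|}{N}} .
\]
\end{theorem}

All proofs are in the Appendix. As in \eqref{eq:nrpi}, the regret is multiplied by $T$, and further training drives that term to zero. The mismatch term, which does not shrink with training, is now paid once.

In the setting of Lemma~\ref{lem:cons}(a), suppose that $P\le c\,P^{\pi'}_{\suc}$. Then the divergence is at most $\log c$, and the guarantee tends to $p(\pi')/c$. If $P$ is a single successful trajectory $\tau$, it tends to $\max_{\pi\in\Pi}P^\pi(\tau)$. In the setting of Lemma~\ref{lem:cons}(b), write $\kappa=\KL(P\|P^{\pi'})$. Optimizing $\beta$, in the limit of no regret, gives the bound
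\[
J(P)+Q_{\max}\sqrt{\kappa/2}\ \le\ J(\pi')+Q_{\max}\sqrt{2\kappa}.
\]
The left side is exactly what Pinsker's inequality guarantees for the unknown policy $\pi'$ itself.

\subsection{Discussion}

\paragraph{Comparison to cloning successes:} With action labels, maximizing the corresponding bound is maximum likelihood on successful episodes, as in \cite{DH97,Russo26}. Horizon-free guarantees for learning from labeled actions are given in \cite{FBM24,Rohatgi25}. Here rollouts take the place of those labels, and the divergence is measured between state trajectories only.

\paragraph{Comparison to logarithmic objectives:} Weighting by an inverse success probability, in order to optimize its logarithm, is used in training language models \cite{DR25,MaxRL}. Theorem~\ref{thm:retry} shows that applying this weight at every restart state stops mismatch in the restart distribution from compounding.

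\section{Horizon-Free Learning via Stable Votes}

Theorem~\ref{thm:retry} has two weaknesses. It uses a fresh trajectory for each of about $T^2/b^2$ examples. Moreover, an arbitrarily small probability of an impossible recording makes the divergence infinite. We now remove both.

We keep weights $q$ on a finite class $\Pi$ and estimate the value of the current policy at every state of a recording. Each $\pi\in\Pi$ implies a prediction: if $\pi$ produced the recording, the next value should average $Q(s_t,\pi)$. We bet against these predictions, as in sequential testing by betting \cite{WSR24}, and charge the outcome to the weights by a linear update like that of \cite{CMS07}. If the current policy is poor, its value must rise along a successful recording, and so the total weight should fall.

The difficulty is that the weights change over $T$ steps while the policy being evaluated stays fixed. An ordinary weighted average stops representing the class as soon as any weight is lost. We need a vote that represents all nearby weights at once.

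\begin{lemma}\label{lem:vote}
Let $q$ be a distribution on $\Pi$, let $\epsilon\in(0,1)$ and put $\rho=\epsilon/|A|$. There is a policy $\hat\pi$, the \emph{stable vote} of $q$, with the following property. For every state $s$ and all weights $0\le u\le q$ with $\sum_\pi u(\pi)\ge1-\rho$, there are weights $0\le r\le u$ such that
\begin{equation}\label{eq:vote}
\sum_{\pi\in\Pi}r(\pi)\,\pi(\cdot|s)=(1-\epsilon)\,\hat\pi(\cdot|s).
\end{equation}
\end{lemma}

The proof adapts the derivation of the centerpoint theorem from Helly's theorem \cite{Matousek}. The vote depends on $s$ only through the vectors $\pi(\cdot|s)$. It therefore uses the same features as $\Pi$, and is stationary if the members of $\Pi$ are. For deterministic policies one can take $\hat\pi(a|s)\propto(q\{\pi:\pi(s)=a\}-\rho)_+$.

\quorum is given in Algorithm~\ref{alg:quorum}. It takes a parameter $\epsilon\in(0,1/3]$ and sets
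\[
L=\log\frac1{b\epsilon},\qquad \rho=\frac{\epsilon}{|A|},\qquad \eta=\frac{\rho}{5L},\qquad m=\Big\lceil\frac{T^2}{b^2\epsilon^2}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{\quorum}\label{alg:quorum}
\begin{algorithmic}
\STATE Let $q$ be uniform on $\Pi$.
\FOR{$i=1$ \textbf{to} $n$}
\STATE Let $\hat\pi_i$ be the stable vote of $q$. Receive a trajectory $(s_1,\dots,s_{T+1})$.
\STATE For each $t\le T$ and $a\in A$, let $x_t(a)$ estimate $Q^{\hat\pi_i}(s_t,a)$ by the mean of $m$ fresh rollouts.
\STATE Put $x_t(\pi)=\sum_a\pi(a|s_t)x_t(a)$, \ $v_t=x_t(\hat\pi_i)$ and $v_{T+1}=F(s_{T+1})$. Set $w\leftarrow q$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Let $u(\pi)=\min\{w(\pi),q(\pi)\}$ if $w(\pi)\ge q(\pi)/2$, and $u(\pi)=0$ otherwise.
\STATE If $\sum_\pi u(\pi)<1-\rho$, leave the inner loop.
\STATE Choose $0\le r\le u$ satisfying \eqref{eq:vote} at $s_t$, by a fixed rule depending on $q$, $u$ and $s_t$.
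\STATE For all $\pi$: \ $w(\pi)\leftarrow w(\pi)-\eta(1-\epsilon)\,r(\pi)\log\big(v_{t+1}/x_t(\pi)\big)$.
\ENDFOR
\STATE Let $\tilde w=\min\{w,(1+\rho/4)q\}$ and $Z=\sum_\pi\tilde w(\pi)$. Set $q\leftarrow\tilde w/Z$.
\ENDFOR
\STATE \textbf{Return} $\overline\pi$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Let $\TV$ denote total variation distance. In the following theorem, $\tilde P$ should be thought of as the law of the recordings before corruption. The algorithm does not know it.

\begin{theorem}\label{thm:main}
Run \quorum on $n$ trajectories from any law $P$, in any MDP and with any finite class $\Pi$. For every $\pi'\in\Pi$ and every trajectory law $\tilde P$, it attains $B(\tilde P,\pi')$ up to
\[
\Delta=4\epsilon L+\frac{5|A|L}{\epsilon}\left(\frac{\log|\Pi|}{n}+\TV(P,\tilde P)\right).
\]
It uses $nT|A|m$ rollouts.
\end{theorem}

The horizon does not appear in $\Delta$, and $b$ appears only inside a logarithm. For success probabilities this gives the result announced in the introduction.

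\begin{corollary}\label{cor:main}
Let $\xi,p_0\in(0,1/2]$, and set $b=\xi p_0/2$ and $\epsilon=\xi/(400\log\frac1{\xi p_0})$. Suppose that $P$ is within total variation $\epsilon^2/|A|$ of a law $\tilde P$ supported on successes. After
\[
n\ \ge\ |A|\log|\Pi|/\epsilon^2
\]
trajectories, \quorum satisfies
\[
\E\,p(\overline\pi)\ \ge\ (1-\xi)\,\max_{\pi\in\Pi}\;p(\pi)\,e^{-\KL(\tilde P\|P^\pi_{\suc})}
\]
whenever the maximum is at least $p_0$. For the least such $n$, the number of rollouts is polynomial in $T$, $|A|$, $\log|\Pi|$, $1/\xi$ and $1/p_0$.
\end{corollary}

A longer horizon thus costs simulation but no additional recordings. Rare success increases the number of recordings only polylogarithmically.

\section{Limits of Learning from Resets}

We first observe that the exponential factor cannot be improved.

\begin{proposition}\label{prop:tight}
Let $\omega\in(0,1)$ and $k\ge1$. There is a class of $2^k$ policies, with two actions and horizon $k+1$, for which the following holds. For every algorithm that uses $N$ rollouts and any number of trajectories, there is an instance with $\pi'\in\Pi$, $p(\pi')=1$ and $\exp(-\KL(P\|P^{\pi'}_{\suc}))=\omega$ on which its output satisfies $\E\,p(\hat\pi)\le\omega+(N+1)2^{-k}$.
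\end{proposition}

Our algorithms depart from the protocol of \cite{RB14} by returning to the same state. Call an algorithm \emph{single-rollout} if in each episode it chooses a time $t\le T$, receives a fresh draw of $s_t$ under $P$, and acts as it likes until the end. It may output any policy. This includes \nrpi, as well as Policy Search by Dynamic Programming and Conservative Policy Iteration in their usual forms \cite{PSDP,CPI}.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, let $K$ be odd and let $T=K(k+1)+1$. There is a class of $2^k$ deterministic policies with two actions such that every single-rollout algorithm using $N$ episodes fails in both of the following ways.
\begin{enumerate}
\item[(a)] On some instance, $P=P^{\pi'}_{\suc}$ for a policy $\pi'\in\Pi$ with $p(\pi')=1/4$, and yet
\[
\E\,p(\hat\pi)\le2^{-\sqrt{K/3}}+(N+1)2^{-k}.
\]
\item[(b)] For each $\kappa\in(0,1]$, on some instance, $\KL(P\|P^{\pi'})\le\kappa$ for a policy $\pi'\in\Pi$ with $p(\pi')=1/2$, and yet
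\[
\E\,p(\hat\pi)\le2^{-\sqrt{K\kappa}}+(N+1)2^{-k}.
\]
\end{enumerate}
\end{theorem}

With $k$ of order $T^{1/3}$, part (a) limits single-rollout algorithms to success probability $(N+2)2^{-\Omega(T^{1/3})}$. On the same instances \retry reaches $0.24$ with polynomially many rollouts. Part (b) shows that such algorithms can fail with probability tending to one even as the divergence tends to zero. The loss that grows with the horizon in \eqref{eq:nrpi} therefore reflects a limit of its sampling protocol.

The construction uses combination locks with uninformative observations, as in \cite{Sekhari21,KLS25,Li26}. Its cancellation of signal across successive blocks is related to the recursive decoys of \cite{Li26}. Here the cancellation is caused by conditioning on success, so every reset state is one that the comparator really visits.

\section{Discussion and Future Work}

\paragraph{Contribution.} Restart states need not match or cover the state distribution of a good policy. It is enough that they come from successful trajectories that some policy in the class could plausibly have produced. Whatever performance the variational bound certifies for that policy can then be achieved, without its actions, a model, or any condition on the class.

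\paragraph{Limitations.} Our guarantee is multiplicative in the success probability. It is a different statement from the concentrability bound against the optimal policy that \cite{RB14} asked about, to which the lower bounds of \cite{KLS25,Li26} are an obstacle. It also measures mismatch on trajectories, so \eqref{eq:nrpi} can be stronger when the state marginals match very closely. It does not promise to find a safe route that no recording takes. The number of rollouts is polynomial in $1/p_0$, which rules out exponentially rare success. Finally, the learned policies are averages or votes and need not belong to $\Pi$. \quorum keeps a weight for every policy, and we make no claim about its running time.

\paragraph{Future Work.} We do not know whether the factor $|A|$ or the rate $\xi^{-2}$ in Corollary~\ref{cor:main} is necessary. It is also open whether a horizon-free number of recordings can be achieved using only a classification oracle.

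\newpage
\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix: Proofs and Detailed Bounds}

The proofs use two classical results. Hoeffding's lemma states that $\log\E e^{-\beta U}\le-\beta\E U+\beta^2/8$ for a random variable $U\in[0,1]$. Helly's theorem states that a family of compact convex sets in $\mathbb{R}^d$ has a common point if every $d+1$ of them do.

\section*{Lemmas}

The first lemma is the Donsker--Varadhan inequality.

\begin{lemma}\label{lem:dv}
For laws $P,P'$ and a positive function $\Lambda$ with bounded logarithm,
$\E_P\log\Lambda\le\KL(P\|P')+\log\E_{P'}\Lambda$.
\end{lemma}
\begin{proof}
Assume that the divergence is finite. By Jensen's inequality,
$\E_P\log(\Lambda P'/P)\le\log\E_P[\Lambda P'/P]\le\log\E_{P'}\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
(a) Since $P$ is supported on successes, $\E_P\log F=0$ and
$\KL(P\|P^{\pi'})=\KL(P\|P^{\pi'}_{\suc})-\log p(\pi')$.
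By Jensen's inequality, $\E R(\overline\pi)\ge\exp(B(P,\pi')-\Delta)$. Finally, $R(\overline\pi)\le p(\overline\pi)+b$.

(b) Here $\E_P\log F=-\beta J(P)/Q_{\max}$. Hoeffding's lemma gives
$\log R(\hat\pi_i)\le-\beta J(\hat\pi_i)/Q_{\max}+\beta^2/8$. Average over $i$ and rearrange.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Fix $s$. For each $u$ with $0\le u\le q$ and $\sum u\ge1-\rho$, let
\[
\mathcal K_u=\Big\{\frac1{1-\epsilon}\sum_\pi r(\pi)\pi(\cdot|s)\ :\ 0\le r\le u,\ \sum_\pi r(\pi)=1-\epsilon\Big\}.
\]
This is a compact convex subset of the simplex over $A$, which has dimension $|A|-1$. Take any $u_1,\dots,u_{|A|}$. Their pointwise minimum satisfies $q-\min_ju_j\le\sum_j(q-u_j)$, so its mass is at least $1-|A|\rho=1-\epsilon$. Scaling it down to mass $1-\epsilon$ gives a single $r$ that is feasible for every $u_j$. Hence any $|A|$ of the sets $\mathcal K_u$ intersect, and by Helly's theorem they all do. Let $\hat\pi(\cdot|s)$ be the point of least Euclidean norm in the intersection.
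\end{proof}

The next lemma bounds the effect of one weight update by the return of a bet.

\begin{lemma}\label{lem:bet}
With the parameters of \quorum, for all $\alpha\in[0,1-\epsilon]$ and $|z|\le L$,
\[
(1-\eta\alpha z)^{-1/\eta}\le1-\alpha+\alpha e^z .
\]
\end{lemma}
\begin{proof}
We have $|\eta\alpha z|\le1/15$, and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. So the logarithm of the left side is at most $\alpha z+\eta\alpha^2z^2$.

Let $h(z)=\log(1-\alpha+\alpha e^z)$. Then $h(0)=0$, $h'(0)=\alpha$ and
\[
h''(z)=\frac{\alpha(1-\alpha)e^z}{(1-\alpha+\alpha e^z)^2}\ge\alpha(1-\alpha)e^{-|z|}.
\]
Integrate twice, and use $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$:
\[
h(z)-\alpha z\ \ge\ \alpha(1-\alpha)\big(e^{-|z|}-1+|z|\big)\ \ge\ \frac{\alpha(1-\alpha)z^2}{2+|z|}\ \ge\ \frac{\alpha\epsilon z^2}{2+L}.
\]
Since $L\ge1$, we have $\eta\le\epsilon/(5L)\le\epsilon/(2+L)$. The last expression is therefore at least $\eta\alpha^2z^2$.
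\end{proof}

\section*{\retry Reduction Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:retry}]
Fix $i$, and write $V$ and $Q$ for the value functions of $\hat\pi_i$. Then $V(s_1)=R(\hat\pi_i)$ and $V(s_{T+1})=F$. Every trajectory satisfies
\[
\log R(\hat\pi_i)=\log F-\log\Lambda-\sum_{t=1}^T\log\frac{Q(s_t,\pi')}{V(s_t)},
\qquad\text{where}\quad
\Lambda=\prod_{t=1}^T\frac{V(s_{t+1})}{Q(s_t,\pi')}.
\]
Under $P^{\pi'}$ each factor of $\Lambda$ has conditional mean one. Thus $\E_{P^{\pi'}}\Lambda=1$, and Lemma~\ref{lem:dv} gives $\E_P\log\Lambda\le\KL(P\|P^{\pi'})$. Since $\log y\le y-1$,
\[
\E_P\sum_{t}\log\frac{Q(s_t,\pi')}{V(s_t)}\le\E_P\sum_t\frac{Q(s_t,\pi')-V(s_t)}{V(s_t)}=T\big[L_i(\hat\pi_i)-L_i(\pi')\big].
\]
Hence $\log R(\hat\pi_i)\ge B(P,\pi')-T[L_i(\hat\pi_i)-L_i(\pi')]$. Averaging over $i$ proves the first claim.

For the second, let $\hat\pi_i(\cdot|s)=\sum_\pi q_i(\pi)\pi(\cdot|s)$, where $q_i(\pi)\propto\exp(-\lambda\sum_{j<i}\hat L_j(\pi))$ and $\hat L_i(\pi)=|A|\,\pi(a|s)\,Y$. These losses are nonnegative and unbiased for $L_i$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$ in the usual potential argument gives
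\[
\sum_i\Big(\sum_\pi q_i(\pi)\hat L_i(\pi)-\hat L_i(\pi')\Big)\le\frac{\log|\Pi|}{\lambda}+\frac\lambda2\sum_i\sum_\pi q_i(\pi)\hat L_i(\pi)^2 .
\]
We have $\E[Y^2|s,a]\le\E[X^2|s]\le2/b^2$, and $a$ is uniform. So each inner sum on the right has expectation at most $2|A|/b^2$. Taking expectations with $\lambda=b\sqrt{\log|\Pi|/(N|A|)}$ gives the stated regret.
\end{proof}

\section*{Finite Sample Analysis of \quorum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyze one iteration, conditioning on all earlier ones. Thus $q$ and $\hat\pi=\hat\pi_i$ are fixed. Define
\[
g=\log\frac{F}{v_1},\qquad \ell=-\frac1\eta\log\frac{\tilde w(\pi')}{q(\pi')},
\]
where $F$ is the payoff of the received trajectory.

\medskip\noindent\emph{Step 1: the weights stay in a bounded range.}
All estimates lie in $[b,1]$, so $|g|\le L$. Since $r\le u\le w$, each update has the form
\[
w(\pi)\leftarrow w(\pi)(1-\eta\alpha z),\qquad
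\alpha=(1-\epsilon)\frac{r(\pi)}{w(\pi)}\in[0,1-\epsilon],\qquad
z=\log\frac{v_{t+1}}{x_t(\pi)}\in[-L,L].
\]
Here $|\eta\alpha z|\le\eta L=\rho/5\le1/15$. A weight changes only while it is at least $q(\pi)/2$. On every trajectory, therefore,
\begin{equation}\label{eq:range}
\frac7{15}\le\frac{\tilde w(\pi)}{q(\pi)}\le1+\frac\rho4\le\frac{13}{12}.
\end{equation}

\medskip\noindent\emph{Step 2: the total weight falls when the current policy is poor.}
We claim that on every trajectory, and for all outcomes of the rollouts,
\begin{equation}\label{eq:progress}
\log Z\le-\eta\,(g-2\epsilon L).
\end{equation}
By \eqref{eq:vote}, at step $t$ we have $\sum_\pi r(\pi)=1-\epsilon$ and $\sum_\pi r(\pi)x_t(\pi)=(1-\epsilon)v_t$. By concavity, $\sum_\pi r(\pi)\log x_t(\pi)\le(1-\epsilon)\log v_t$. The change in $\sum_\pi w(\pi)$ at that step is thus at most $-\eta(1-\epsilon)^2\log(v_{t+1}/v_t)$. If the inner loop runs to completion, these terms telescope, and
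\[
Z\le\sum_\pi w(\pi)\le1-\eta(1-\epsilon)^2g.
\]
Suppose instead that the loop is left early, so that $\sum_\pi(q-u)(\pi)>\rho$. The definition of $u$ gives $q-u\le2(q-w)_+$, and so $\sum_\pi(q-w)_+(\pi)>\rho/2$. After the final truncation, the weights that increased have gained at most $\rho/4$ in total. Hence
\[
Z\le1-\rho/4\le1-\eta L\le1-\eta(1-\epsilon)^2g.
\]
In both cases \eqref{eq:progress} follows from $\log Z\le Z-1$ and $(1-\epsilon)^2g\ge g-2\epsilon L$.

\medskip\noindent\emph{Step 3: the comparator loses little weight.}
Let $\alpha_t$ and $z_t$ be the quantities of Step 1 for $\pi'$, with $\alpha_t=0$ once the loop has been left. Put $W=\prod_{t\le T}(1-\eta\alpha_tz_t)^{-1/\eta}$. Since $\log(1+\rho/4)\ge\rho/5=\eta L$,
\[
e^{\ell}=\max\{W,(1+\rho/4)^{-1/\eta}\}\le W+e^{-L}\le W+\epsilon .
\]
By Lemma~\ref{lem:bet},
\[
W\le\prod_{t=1}^TE_t,\qquad E_t=1-\alpha_t+\alpha_t\frac{v_{t+1}}{x_t(\pi')}.
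\]

Imagine for now that the trajectory is drawn from $P^{\pi'}$. Let $\mathcal G_t$ be generated by $s_1,\dots,s_t$ and the estimates $x_1,\dots,x_t$. Then $\alpha_t$ and $E_1,\dots,E_{t-1}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$ and $s_{t+1}$, the variable $v_{t+1}$ has mean $V^{\hat\pi}(s_{t+1})$. Therefore $\E[v_{t+1}|\mathcal G_t]=Q^{\hat\pi}(s_t,\pi')$, and
\[
\E[E_t|\mathcal G_t]\ \le\ c_t:=1+\big|Q^{\hat\pi}(s_t,\pi')-x_t(\pi')\big|/b .
\]
Each $c_t$ is $\mathcal G_t$-measurable. With $\Gamma=\prod_tc_t\ge1$, successive conditioning gives $\E_{P^{\pi'}}[W/\Gamma]\le1$. Hence $\E_{P^{\pi'}}[e^\ell/\Gamma]\le1+\epsilon$.

The conditional law of the rollouts given the trajectory does not depend on how the trajectory was drawn. Including them in the sample space thus changes neither $\KL$ nor $\TV$. By Lemma~\ref{lem:dv},
\[
\E_{\tilde P}\,\ell\le\KL(\tilde P\|P^{\pi'})+\epsilon+\E_{\tilde P}\log\Gamma .
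\]
Given any trajectory, $x_t(\pi')$ has mean $Q^{\hat\pi}(s_t,\pi')$ and variance at most $1/(4m)$. So $\E_{\tilde P}\log\Gamma\le T/(2b\sqrt m)\le\epsilon/2$, and
\[
\E_{\tilde P}[\log F-\ell]\ge B(\tilde P,\pi')-3\epsilon/2.
\]

\medskip\noindent\emph{Step 4: corruption.}
By \eqref{eq:range}, the variable $\log F-\ell$ lies in a fixed interval of length at most $L+\eta^{-1}\log(7/3)$. This is at most $1/\eta$, because $\eta L\le1/15$. Changing the law from $\tilde P$ to $P$ gives
\begin{equation}\label{eq:comp}
\E_P[\log F-\ell]\ge B(\tilde P,\pi')-3\epsilon/2-\TV(P,\tilde P)/\eta .
\end{equation}

\medskip\noindent\emph{Step 5: summing over iterations.}
We now index all quantities by $i$. The normalized weight of $\pi'$ starts at $1/|\Pi|$ and ends at most at $1$, so
\[
0\ge-\log|\Pi|-\eta\sum_i\ell_i-\sum_i\log Z_i .
\]
Substituting \eqref{eq:progress} and the definition of $g_i$ gives
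\[
\sum_{i=1}^n\log v_{i,1}\ \ge\ \sum_{i=1}^n(\log F_i-\ell_i)-2n\epsilon L-\frac{\log|\Pi|}{\eta}.
\]
Given the earlier iterations, $v_{i,1}$ has mean $R(\hat\pi_i)$. Thus $\E\log v_{i,1}\le\E\log R(\hat\pi_i)$. Take expectations, apply \eqref{eq:comp} and divide by $n$. The theorem follows, since $2\epsilon L+3\epsilon/2\le4\epsilon L$ and $1/\eta=5|A|L/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The assumptions give $\Delta\le14\epsilon L$. Put $y=\log\frac1{\xi p_0}\ge1$. Then
\[
L=\log2+y+\log400+\log y+\log(1/\xi)\le10y,
\]
so $\Delta\le140\xi/400\le\xi/2$. Let $p^*\ge p_0$ be the maximum in the statement. Lemma~\ref{lem:cons}(a), applied with $\tilde P$, gives $\E\,p(\overline\pi)\ge(1-\xi/2)p^*-\xi p_0/2\ge(1-\xi)p^*$.
\end{proof}

\section*{Lower Bound Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Draw a key $\theta$ uniformly from $\{0,1\}^k$. With probability $\omega$, the first step leads to a fixed path that ends in success whatever the agent does. Otherwise it leads to a lock, where the state records the actions entered so far, and the episode succeeds exactly when the next $k$ actions spell $\theta$. Let $\Pi$ contain one policy for each word, let $\pi'$ be the policy for $\theta$, and let $P$ be the point mass on the fixed path. Then $p(\pi')=1$ and $\KL(P\|P^{\pi'}_{\suc})=\log(1/\omega)$.

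The trajectories carry no information about $\theta$. Each rollout tests at most one word, as does one execution of the output policy. These $N+1$ tests find $\theta$ with probability at most $(N+1)2^{-k}$. This proves the bound on average over $\theta$, and hence for some $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first let the agent observe only the time and the final outcome, and afterwards make the state observable.

\medskip\noindent\emph{Construction.}
Draw $\theta$ uniformly from $\{0,1\}^k$. For a parameter $\gamma\in(0,1]$, put
\[
y_j=\tfrac12(1+\gamma)^{-(K+1-j)},\qquad j=1,\dots,K+1.
\]
An episode consists of $K$ blocks of $k+1$ steps, followed by one step that draws the outcome. The first step of block $j$ draws a fair sign $\sigma_j\in\{-1,1\}$, and the next $k$ actions are compared with $\theta$. If the first wrong action of the episode occurs in block $j$, the episode succeeds with probability $(1+\sigma_j)y_j$, whatever happens later. If there is no wrong action, it succeeds with probability $f(\sigma_1,\dots,\sigma_K)$. The hidden state records the signs drawn so far and the block of the first wrong action, if any.

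Let $\Pi$ consist of the $2^k$ policies that repeat one word in every block, and let $\pi'$ repeat $\theta$. We choose $f$, $P$ and $\gamma$ so that $P$ has no wrong actions and
\begin{equation}\label{eq:moments}
\E_P\,\sigma_j=\gamma\ \text{ for all }j,\qquad \E_Pf=\tfrac12 .
\end{equation}

For (a), let $S=\sum_j\sigma_j$, take $f=\frac12\mathbf 1\{S>0\}$ and let $P=P^{\pi'}_{\suc}$. Then $p(\pi')=1/4$. Under $P$ the signs are fair signs conditioned on $S>0$. By symmetry, \eqref{eq:moments} holds with $\gamma=\E|S|/K$, where the expectation is over fair signs. H\"older's inequality gives $\gamma K=\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{K/3}$.

For (b), take $f=1/2$ and $\gamma=\sqrt{\kappa/K}$. Let $P$ agree with $P^{\pi'}$, except that the signs are independent with mean $\gamma$. Then \eqref{eq:moments} holds, $\gamma K=\sqrt{K\kappa}$ and $\KL(P\|P^{\pi'})\le K\gamma^2=\kappa$.

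\medskip\noindent\emph{An episode tests only one word.}
Define the \emph{guess} of an episode as the word it enters in the first block whose sign is drawn after the reset. An episode that starts after the last sign is drawn has no guess. The actions in an episode are independent of its hidden signs. Suppose that the episode does not guess $\theta$. There are three cases.
\begin{itemize}
\item It starts at the first step of block $j$. Then $\sigma_j$ is fair, and the success probability is $y_j$.
\item It starts later in block $j$, so $\sigma_j$ has mean $\gamma$. If it makes an error in the rest of that block, the success probability is $(1+\gamma)y_j=y_{j+1}$. If it does not, and $j<K$, then it errs in block $j+1$, whose sign is fair. The success probability is again $y_{j+1}$. If it does not, and $j=K$, the success probability is $\E_Pf=y_{K+1}$.
\item It starts at time $T$. The success probability is $\E_Pf=1/2$.
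\end{itemize}
In every case the outcome is a coin whose bias depends only on the starting time.

Run the algorithm against these coins for $N$ episodes, and then execute its output once from $s_1$. The at most $N+1$ guesses in this run are independent of $\theta$, so one of them equals $\theta$ with probability at most $(N+1)2^{-k}$. The real run can be coupled to agree with this one until that happens. Using $1+\gamma\ge2^\gamma$, we obtain
\begin{equation}\label{eq:blind}
\E\,p(\hat\pi)\le y_1+(N+1)2^{-k}\le\tfrac12\,2^{-\gamma K}+(N+1)2^{-k}.
\end{equation}

\medskip\noindent\emph{Observable states.}
For each time $2\le t\le T$, take a fixed set of names and partition it uniformly at random into groups of size $M$, one group for each hidden state. Whenever a hidden state is entered, under the dynamics or under $P$, draw a uniform name from its group. Treating names as states gives a fully observed MDP with the same success probabilities and divergences. In (a) we still have $P=P^{\pi'}_{\suc}$.

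Over $N+1$ episodes, some name repeats with probability at most $T(N+1)^2/M$. Conditionally on the past and on there being no repeat, each new name is uniform among the unused names for its time, whatever the hidden state. An agent that sees only the time can generate such names itself. So \eqref{eq:blind} holds with an extra term $T(N+1)^2/M$, which is at most $\frac12 2^{-\gamma K}$ for large $M$. The resulting bound holds on average over $\theta$ and the partitions, and therefore for some fixed choice of them.
\end{proof}

\end{document}
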